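# The Exact Range of Sample Complexities for Closeness Testing over Convex Classes and Its Application to Causal Discovery with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the metric entropy of a class of densities implies about closeness testing and causal discovery. Consider a convex class with entropy of order $\epsilon^{-\gamma}$ at squared Hellinger distance $\epsilon$, and write the sample complexity of either task as $\epsilon^{-\tau}$. For densities bounded above and below, the possible exponents are exactly
$$1+\frac{\gamma}{2}\ \le\ \tau\ \le\ \begin{cases}2/(2-\gamma),&\gamma\le 1,\\ 1+\gamma,&\gamma\ge1.\end{cases}$$
Learning has exponent $1+\gamma$, so testing is polynomially easier than learning for every such class with $0<\gamma<1$. The lower bound needs only convexity. It follows from a general theorem: a testing rate $n(\epsilon)$ implies a learning rate $O(\epsilon\,n(\epsilon)^2)$ in KL divergence. This relation was previously known for particular classes and, up to a logarithmic factor, for orthosymmetric Gaussian sequence models. The theorem also gives a trade-off between observational and interventional samples for every convex class.

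## 1 Introduction

Two dependent variables $A$ and $B$ may be related by $A\to B$, by $B\to A$, or through a hidden common cause, $A\leftarrow U\to B$. All three structures can produce the same observational law. To separate them, one intervenes on a variable and checks whether the distribution of the other changes. This check is a closeness test.

No finite sample suffices for arbitrary continuous distributions, so the densities must be restricted to some class. Jamshidi, Akbari and Kiyavash (2025) use $\beta$-Hölder densities in $d$ dimensions that are bounded away from zero. They show that $O(\epsilon^{-\max\{2,\,1+d/(2\beta)\}})$ samples suffice when the mutual information exceeds $\epsilon$. Smoothness is one possible assumption among many, such as shape constraints, mixture structure or a bound on some other norm. Which assumptions make causal discovery feasible, and at what cost?

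For density estimation, metric entropy answers this question. We show exactly how far it answers the question for testing and causal discovery over convex classes. Write
$$\tau^*(\gamma)=\frac{2}{2-\gamma}\quad(\gamma\le1),\qquad \tau^*(\gamma)=1+\gamma\quad(\gamma\ge1).$$

**Contributions**

(i) We prove that testing is at most quadratically easier than learning for every convex class of densities (Theorem 4). No smoothness, symmetry or positivity is assumed, and no logarithmic factor is lost. Under KL separation, a version holds without convexity (Theorem 7).

(ii) We construct a closeness test with exponent $\tau^*(\gamma)$ for every convex class of densities bounded above and below (Theorem 10). Every exponent between $1+\gamma/2$ and $\tau^*(\gamma)$ occurs (Proposition 13).

(iii) We show that causal discovery with hidden confounding has the same range of exponents (Theorem 18). For every convex class, we also bound how far observations can replace adaptive interventions (Theorem 15).

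**Outline of the paper** Section 2 defines the problems. Section 3 relates testing to learning and constructs the test. Section 4 treats causal discovery. The longer proofs are in the appendices.

### 1.1 Related Work

Acharya et al. (2023) study observational and interventional sample sizes for two discrete variables. Jamshidi et al. (2025) treat continuous variables by estimating KL divergence. A Hölder class has $\gamma=d/(2\beta)$, so their exponent is $\max\{2,1+\gamma\}$. Our bound $\tau^*(\gamma)$ is never larger, is smaller when $\gamma<1$, and needs no smoothness.

**Testing and learning** Le Cam (1973), Birgé (1983) and Yang and Barron (1999) characterize learning rates by entropy. Testing rates have mostly been found one class at a time. Hölder classes have exponent $1+\gamma/2$ (Ingster, 1987; Arias-Castro et al., 2018). Besov and $\ell_p$ bodies with $p<2$ have larger exponents (Lepski and Spokoiny, 1999; Baraud, 2002).

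Gerber and Polyanskiy (2024) observed a quadratic relation between testing and learning in several classes and suggested that it may be universal. They also found a product trade-off between simulated and real samples, which is the model for Theorem 15.

The closest work is Jia and Polyanskiy (2025), who set the goal of describing testing complexity through entropy. They prove one direction of the quadratic relation, up to a logarithm of the dimension, for convex orthosymmetric sets in the Gaussian sequence model. They show that the other direction fails for an $\ell_1$ body. In our units that body has $(\gamma,\tau)=(1/3,6/5)$, which lies on our upper curve. Corollary 8 replaces their orthosymmetry by central symmetry and removes the logarithm.

**Techniques** Lemma 19 is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). A similar quadratic relation holds for simultaneous-message protocols (Babai and Kimmel, 1997). Lemma 11 uses the dimension-halving argument of Milman and Pisier (1987). Combining a quadratic statistic with a scan is familiar from sparse detection. Algorithm 1 is the strategy of Levin (1985), applied as in Jamshidi et al. (2025).

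## 2 Background

Let $\mathcal P$ be a set of at least two probability densities with respect to a probability measure $\lambda$ on a measurable space $\mathcal X$. Any $\sigma$-finite reference measure can be replaced by such a $\lambda$. We write $\|\cdot\|$ for the $L^2(\lambda)$ norm and
$$H^2(p,q)=\int(\sqrt p-\sqrt q)^2\,d\lambda .$$
Recall that $H^2\le\mathrm{KL}\le\chi^2$ and $H^2\le 2$. Unless stated otherwise, tests may be randomized and err with probability at most $1/3$.

**Definition 1 (Sample complexities and exponents).**

- $N_{\rm id}(\epsilon)$ is the least $n$ such that, for every known $q\in\mathcal P$, $n$ samples from $p\in\mathcal P$ distinguish $p=q$ from $H^2(p,q)>\epsilon$.
- $N_{\rm cl}(\epsilon)$ is the same quantity when $q$ is unknown and $n$ samples from each density are given.
- $N_{\rm learn}(\epsilon)$ is the least $T\ge0$ for which an estimator based on $T$ samples has $\sup_{p\in\mathcal P}\mathbb E\,\mathrm{KL}(p\|\hat p)\le\epsilon$.
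- $M(\epsilon)$ is the largest number of members of $\mathcal P$ with pairwise $H^2>\epsilon$.

The corresponding exponents are
$$\tau_\bullet=\limsup_{\epsilon\to0}\frac{\log N_\bullet(\epsilon)}{\log(1/\epsilon)},\qquad \gamma=\limsup_{\epsilon\to0}\frac{\log\log M(\epsilon)}{\log(1/\epsilon)} .$$

**Assumption 1.** $\mathcal P$ is convex.

**Assumption 2.** For some $\Lambda\ge1$, every $p\in\mathcal P$ satisfies $1/\Lambda\le p\le\Lambda$.

Lower bounds for Hellinger separation also hold for KL separation. Under Assumption 2 the two are equivalent, because
$$\frac{\|p-q\|^2}{4\Lambda}\le H^2(p,q)\le \mathrm{KL}(p\|q)\le\Lambda\|p-q\|^2. \tag{1}$$

**Definition 2 (Rate function).** A function $W:(0,\infty)\to(0,\infty)$ is a *rate function of order* $b\ge2$ if $\epsilon^2W(\epsilon)$ is nonincreasing and $\epsilon^bW(\epsilon)$ is nondecreasing.

We write $\mathcal N(K,r)$ for the least number of balls of radius $r$ that cover a subset $K$ of a Hilbert space. Constants $c,C$ may change from line to line.

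### 2.1 Causal preliminaries

Let $A\in[0,1]^d$ and $B\in\mathcal X$ follow a structural causal model with one of the three structures above, and suppose $I(A;B)>\epsilon$. Under the intervention $do(A=a)$, the variable $B$ has a density $p_a\in\mathcal P$. If $A\to B$, then $p_a$ is the conditional density of $B$ given $A=a$. Otherwise $p_a$ does not depend on $a$.

An algorithm has fixed budgets of observational and interventional samples. It may choose each intervention, on either variable, after seeing all earlier data. Let $N_{\rm cause}(\epsilon)$ be the least total budget that decides whether $A\to B$ with error at most $1/3$. Let $\tau_{\rm cause}$ be its exponent.

## 3 From Testing to Learning

To cover observational data later, we allow a test to use a training sample.

**Definition 3 (Assisted test).** Let $\delta\le1/8$. An $(n,m,\delta)$*-test at separation* $\epsilon$ provides, for each $q\in\mathcal P$, a test with training input $x\in\mathcal X^n$ and query input $y\in\mathcal X^m$ such that:

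- for every $x$, it rejects with probability at most $\delta$ when $y\sim q^{\otimes m}$;
- it rejects with probability at least $2/3$ when $(x,y)\sim p^{\otimes(n+m)}$, $p\in\mathcal P$ and $H^2(p,q)>\epsilon$.

Its *cost* is $m(n+m)/\log(1/\delta)$.

Identity testing is the case $n=0$. After a constant number of repetitions, its cost is $O(N_{\rm id}(\epsilon)^2)$.

**Theorem 4 (Testing implies learning).** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, and let $W$ be a rate function of order $b$. If for every $s>0$ there is an assisted test at separation $s$ with cost at most $W(s)$, then for every $\epsilon>0$,*
$$N_{\rm learn}(\epsilon)\ \le\ 4\epsilon\,W\!\Big(\frac{\epsilon}{C_0b}\Big)\ \le\ 4(C_0b)^b\,\epsilon\,W(\epsilon).$$

The proof is in Appendix C. Under any prior, conditioning on a random number of samples makes further samples nearly independent. A test then cannot distinguish a posterior draw from the posterior mean, so the two must be close in Hellinger distance. Without positivity, this does not control KL divergence. We therefore also apply the tests to averages of $2,4,8,\dots$ posterior draws, and recover the KL divergence as a sum over these averages.

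**Corollary 5 (Entropy lower bound).** *Under Assumption 1, assisted tests of cost $O(\epsilon^{-b})$ with $b>2$ imply $\log M(\epsilon)=O(\epsilon^{2-b})$. In particular,*
$$\tau_{\rm cl}\ge\tau_{\rm id}\ge1+\gamma/2 .$$

**Remark 6.** Theorem 4 is sharp in both dimension and accuracy. On $k$ symbols, $N_{\rm id}=O(\sqrt k/\epsilon)$ (Daskalakis et al., 2018), and the theorem returns the optimal learning bound $O(k/\epsilon)$. For positive Hölder densities, it turns the testing rate $\epsilon^{-1-d/(4\beta)}$ into the optimal learning rate $\epsilon^{-1-d/(2\beta)}$.

For closeness tests with KL separation, convexity can be dropped.

**Theorem 7 (Arbitrary classes).** *Let $\mathcal P$ be arbitrary, and let $W>0$ be such that $s^2W(s)$ is nonincreasing. Suppose that for every $s\ge\epsilon/C_0$, at most $\sqrt{W(s)}$ samples from each of $p,q\in\mathcal P$ distinguish $p=q$ from $\mathrm{KL}(p\|q)>s$. Then $N_{\rm learn}(\epsilon)\le4\epsilon W(\epsilon/C_0)$.*

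For large $s$ this hypothesis allows no samples, so it includes the requirement that $\mathcal P$ has finite KL diameter.

**Corollary 8 (Gaussian sequence model).** *Let $\Gamma=-\Gamma\subset\ell_2$ be compact and convex. Suppose $n\ge1$ samples from $N(\theta,I)$, $\theta\in\Gamma$, distinguish $\theta=0$ from $\|\theta\|\ge r$. Then $\lceil Cr^2n^2\rceil$ samples estimate every $\theta\in\Gamma$ with mean squared error at most $Cr^2$, where $C$ is absolute.*

With Hellinger separation and no assumption on the class, testing does not imply learning at any rate.

**Proposition 9.** *There is a countable class with $N_{\rm cl}(\epsilon)\le4$ for all $\epsilon$ whose minimax squared Hellinger risk is $2$ at every sample size.*

### 3.1 Closeness Testing with Fewer Samples than Learning

**Theorem 10 (Entropy upper bound).** *Under Assumptions 1 and 2, suppose $\log M(\epsilon)=O(\epsilon^{-g})$ for some $g>0$. Then*
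$$N_{\rm cl}(\epsilon)=\begin{cases}O\big(\epsilon^{-2/(2-g)}\log^2(1/\epsilon)\big),&g<1,\\[2pt] O\big(\epsilon^{-1-g}\big),&g\ge1.\end{cases}$$
*Hence $\tau_{\rm cl}\le\tau^*(\gamma)$.*

The proof uses two lemmas. The first says that projecting away a subspace of moderate dimension removes most of the entropy of a convex set. The second tests the two components separately.

**Lemma 11.** *Let $K=-K$ be a convex subset of a Hilbert space with $\log\mathcal N(K,r)\le C_Kr^{-2g}$ for all $r>0$, where $0<g<1$. For every integer $D\ge1$ and every $r>0$, there is a subspace $E$ with $\dim E\le D$ and*
$$\log\mathcal N(P_{E^\perp}K,r)\le C\,r^{-2}D^{1-1/g}\log^2(2D).$$
*Here $P$ denotes orthogonal projection, and $C$ depends only on $C_K$ and $g$.*

**Lemma 12.** *Let Assumption 2 hold and put $K=\mathcal P-\mathcal P$. For any $D$-dimensional subspace $E\subset L^2(\lambda)$, one can distinguish $p=q$ from $\|p-q\|\ge r$ using*
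$$O\Big(\frac{\Lambda}{r^2}\big[\,1+\sqrt D+\log\mathcal N(P_{E^\perp}K,r/8)\,\big]\Big)$$
*samples from each density.*

*Proof of Theorem 10.* The set $K=\mathcal P-\mathcal P$ is bounded, convex and symmetric. By (1), $\log\mathcal N(K,r)\le C_Kr^{-2g}$ for all $r$, and it suffices to test at $r=\sqrt{\epsilon/\Lambda}$.

For $g\ge1$, apply Lemma 12 with $E=\{0\}$. For $g<1$, apply Lemma 11 at radius $r/8$ with $D=\lceil r^{-4g/(2-g)}\rceil$. Both $\sqrt D$ and $r^{-2}D^{1-1/g}$ are $O(r^{-2g/(2-g)})$. Lemma 12 then gives $O(r^{-4/(2-g)}\log^2(1/r))$ samples. ∎

The two bounds exhaust what the entropy exponent can tell us.

**Proposition 13 (Every exponent occurs).** *For every finite $\gamma\ge0$ and every $\tau\in[1+\gamma/2,\tau^*(\gamma)]$, there is a convex class of densities on $[0,1]$, with values in $[1/2,3/2]$, that has entropy exponent $\gamma$ and $\tau_{\rm id}=\tau_{\rm cl}=\tau$.*

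## 4 Identifying the Causal Structure

### 4.1 Testing for $A\to B$ with Observations and Interventions

Our lower bound uses only mechanisms that are linear in the intervention. We take $d=1$, since further coordinates can be independent noise.

Let $\pi$ be uniform on $[0,1]$ or on $\{0,1\}$. For $p,q\in\mathcal P$, put $f_a=ap+(1-a)q$ and define two *twin models*:

- **Causal:** $A\sim\pi$ and $B\sim f_A$.
- **Confounded:** $U\sim\pi$, $A=U$ and $B\sim f_U$.

They have the same observational law and respond identically to interventions on $B$. Under $do(A=a)$ they give $B\sim f_a$ and $B\sim f_{1/2}$, respectively. Both densities lie in $\mathcal P$ by convexity.

Since $(\sqrt{f_a}+\sqrt{f_{1/2}})^2\le4(p+q)$ and $(p-q)^2\ge(p+q)(\sqrt p-\sqrt q)^2$,
$$H^2(f_a,f_{1/2})\ge\tfrac14\big(a-\tfrac12\big)^2H^2(p,q),\qquad\text{so}\qquad I(A;B)\ge \frac{H^2(p,q)}{48}. \tag{2}$$

**Lemma 14.** *Suppose an algorithm with $n$ observational and $m$ interventional samples distinguishes the twins whenever $I(A;B)>\epsilon$. Then there is a $(150n,300m,1/8)$-test at separation $48\epsilon$, and $N_{\rm cl}(48\epsilon)\le300(n+m)$.*

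*Proof.* Given training points $x_1,\dots,x_n$, draw $A_i\sim\pi$. Set $B_i=x_i$ with probability $A_i$, and otherwise draw $B_i\sim q$. Run the algorithm twice on these observations.

In the first run, answer $do(A=a)$ with an unused query point with probability $a$, and otherwise with a fresh draw from $q$. In the second run, use probability $1/2$ in place of $a$. In both, answer interventions on $B$ with draws from $\pi$. At most $2m$ query points are needed.

Let $Z$ be the indicator that the first run reports $A\to B$, minus the same indicator for the second run. If the query points come from $q$, the two runs have the same law given $x$, so $\mathbb E[Z\mid x]=0$. If all input points come from $p$, the runs simulate the two twins. By (2), $H^2(p,q)>48\epsilon$ then gives $\mathbb EZ\ge1/3$.

Repeat this on 150 disjoint batches, and reject if the average of $Z$ exceeds $1/6$. By Hoeffding's inequality, both error probabilities are at most $e^{-150/72}<1/8$. The construction uses $q$ only through samples, so it is also a closeness test. ∎

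**Theorem 15 (Observations against interventions).** *Let Assumption 1 hold, and let $W$ be a rate function of order $b$. Suppose that for every $\epsilon<1$ the twins can be distinguished with budgets satisfying $m(n+m)\le W(\epsilon)$. Then*
$$N_{\rm learn}(\epsilon)\le C_b\,\epsilon\,W(\epsilon),$$
*where $C_b$ depends only on $b$. In particular, if $\gamma>0$, $m=O(\epsilon^{-u})$ and $n+m=O(\epsilon^{-v})$, then $u+v\ge2+\gamma$.*

*Proof.* Lemma 14 gives assisted tests of cost at most $300^2W(s/48)$ at each separation $s<2$. No samples are needed for $s\ge2$. Apply Theorem 4. For the last claim, Corollary 5 gives $\gamma\le b-2$ for every $b>\max\{2,u+v\}$. ∎

**Remark 16.** For binary $A$, the product bound has a converse in every convex class. Here $I(A;B)\le H^2(p,q)$ by (3) below, so (2) gives $H^2(p,f_{1/2})>\epsilon/16$. Learn $p$ and $f_{1/2}$ from $O(1+N_{\rm learn}(c\epsilon))$ observations. The Le Cam–Birgé test between two separated Hellinger balls then needs $O(1/\epsilon)$ samples from $do(A=1)$.

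### 4.2 Testing for $A\to B$ with Interventions Alone

**Algorithm 1.** Put $\eta=\epsilon/(4\Lambda^2)$, $J=\lceil\log_2(2/\eta)\rceil$ and $l_j=\lceil4\cdot2^{-j}/\eta\rceil$.

1. For each $j=0,\dots,J$, draw $l_j$ independent pairs $(a,a')$ of values of $A$, under any fixed intervention on $B$.
2. For each pair at level $j$, test $p_a=p_{a'}$ against $H^2(p_a,p_{a'})>2^{-j}$. Use majority voting to reduce the error to $1/(6\sum_i l_i)$.
3. Report $A\to B$ if any test rejects.

**Proposition 17.** *Under Assumption 2, suppose $N_{\rm cl}(s)=O(s^{-t})$ with $t\ge1$. Then Algorithm 1 errs with probability at most $1/3$ and uses $O(\epsilon^{-t}\log^2(1/\epsilon))$ samples.*

*Proof.* Without the edge, all $p_a$ coincide and the error is at most $1/6$.

With the edge, $a$ and $a'$ follow the marginal law of $A$. Put $h=H^2(p_a,p_{a'})$. Convexity of KL divergence and (1) give
$$\epsilon<I(A;B)\le\mathbb E\,\mathrm{KL}(p_a\|p_{a'})\le4\Lambda^2\,\mathbb Eh .$$
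Also $\mathbb Eh\le2^{-J}+\sum_{j=0}^J2^{-j}\Pr(h>2^{-j})$. Hence $\sum_jl_j\Pr(h>2^{-j})\ge2$, and some pair exceeds its threshold with probability at least $1-e^{-2}$. The total error is at most $e^{-2}+1/6<1/3$.

The sample count is $O(\log(1/\epsilon))\sum_jl_j2^{jt}$, and $l_j\le8\cdot2^{-j}/\eta$. This gives the stated bound. ∎

### 4.3 The Complete Range of Exponents

**Theorem 18.** *Let $\mathcal P$ be convex, with entropy exponent $\gamma\in[0,\infty]$.*

(a) *Always $1+\gamma/2\le\tau_{\rm id}\le\tau_{\rm cl}\le\tau_{\rm cause}$.*

(b) *Under Assumption 2, $\tau_{\rm cause}=\tau_{\rm cl}\le\tau^*(\gamma)$.*

(c) *For finite $\gamma$, every value in $[1+\gamma/2,\tau^*(\gamma)]$ is the common value of the three exponents for some convex class that satisfies Assumption 2 and has entropy exponent $\gamma$.*

*Proof.* Part (a) follows from Corollary 5 and Lemma 14. Part (b) follows from (a), Theorem 10 and Proposition 17. Part (c) follows from (b) and Proposition 13. ∎

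Thus, under Assumptions 1 and 2, the edge can be found with polynomially many samples if and only if $\gamma<\infty$.

If the interventional densities of $A$ also lie in such a class, run Algorithm 1 in both directions, and report confounding when neither edge is found. Repeating each run $O(\log(1/\delta))$ times identifies the structure with probability $1-\delta$.

## 5 Conclusion

For convex classes of densities bounded above and below, we found all pairs of entropy and testing exponents, and showed that causal discovery has the same range. The lower bound and the trade-off between observations and interventions hold without positivity.

The results concern sample size, and the tests need not be computationally efficient. We have not determined the largest possible exponent without positivity, or whether the logarithms in Theorem 10 are necessary.

## Appendix A. Information in Exchangeable Samples

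All priors here are finitely supported, so all mutual informations are finite. Under a prior $\nu$, draw $p\sim\nu$ and then $X_1,X_2,\dots$ i.i.d. from $p$. Write $X^i=(X_1,\dots,X_i)$ and
$$I_i(\nu)=I(X_{i+1};X^i).$$
For a fixed prior $\mu$, let $\mu_t$ be the posterior given $X^t$ and let $q_t$ be its mean. The Bayes KL risk is
$$R_t=\mathbb E\,\mathrm{KL}(p\|q_t)=I(p;X_{t+1}\mid X^t).$$

**Lemma 19 (Conditioning).** *We have $\mathbb E I_i(\mu_t)=R_t-R_{t+i}$, so $R_t$ is nonincreasing. If $t$ is uniform on $\{t_0,\dots,t_0+\ell-1\}$, independently of the data, then $\mathbb EI_i(\mu_t)\le iR_{t_0}/\ell$.*

*Proof.* Let $Y=(X_{t+1},\dots,X_{t+i})$. Conditional independence given $p$ and exchangeability give $I(X_{t+i+1};p,Y\mid X^t)=R_t$. By the chain rule, the same quantity equals $\mathbb EI_i(\mu_t)+R_{t+i}$. Finally,
$$\sum_{t=t_0}^{t_0+\ell-1}(R_t-R_{t+i})=\sum_{v=0}^{i-1}(R_{t_0+v}-R_{t_0+\ell+v})\le iR_{t_0}.\qquad∎$$

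**Lemma 20 (Averaging).** *Let $\nu$ have mean $q$. Let $\bar p_k$ be the average of $k$ independent draws from $\nu$, and let $\nu^{(k)}$ be its law. Then:*

(a) $I_i(\nu^{(k)})\le\mathbb E I_S(\nu)$, *where* $S\sim\mathrm{Bin}(i,1/k)$;

(b) $\mathbb E_{p\sim\nu}\mathrm{KL}(p\|q)\le4\sum_{j\ge0}\mathbb EH^2(\bar p_{2^j},q)$.

*Proof.* (a) Generate each $X_v$ from one of the $k$ draws, selected by an independent uniform label $\xi_v$. Given the labels $\xi$, the point $X_{i+1}$ has law $q$, so it is independent of $\xi$. Therefore
$$I(X_{i+1};X^i)\le I(X_{i+1};X^i,\xi)=I(X_{i+1};X^i\mid\xi).$$
Given $\xi$, groups with different labels are independent. Only the $S$ earlier points with label $\xi_{i+1}$ contribute, and they contribute $I_S(\nu)$.

(b) For any densities $f,f'$,
$$\mathrm{KL}\Big(f\,\Big\|\,\frac{f+f'}2\Big)\le\frac12\int\frac{(f-f')^2}{f+f'}\,d\lambda\le H^2(f,f'). \tag{3}$$
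Write $\bar p_{2k}=(\bar p_k+\bar p_k')/2$ with independent halves. Symmetry between the halves gives
$$\mathbb E\,\mathrm{KL}(\bar p_k\|q)-\mathbb E\,\mathrm{KL}(\bar p_{2k}\|q)=\mathbb E\,\mathrm{KL}(\bar p_k\|\bar p_{2k}).$$
By (3) and the triangle inequality, the right side is at most $4\,\mathbb EH^2(\bar p_k,q)$. Sum over $k=2^j$. The remainder vanishes because
$$\mathbb E\,\mathrm{KL}(\bar p_k\|q)\le\mathbb E\chi^2(p\|q)/k,$$
and $p/q$ is bounded for a finitely supported prior. ∎

**Lemma 21 (Tests detect dependence).** *Let $\rho$ be a prior on $\mathcal P$ with mean $q\in\mathcal P$. If an $(n,m,\delta)$-test at separation $s$ exists, then for every integer $L\ge6$,*
$$\rho\{p:H^2(p,q)>s\}\le9e^{-L/18}+\frac1{\log(1/\delta)}\sum_{i=Ln}^{L(n+m)-1}I_i(\rho).$$

*Proof.* Call the left side $\alpha$. Let $P$ be the law of $X^{L(n+m)}$ under $\rho$. Let $Q$ be the law obtained by replacing the last $Lm$ points with independent draws from $q$. By the chain rule, $\mathrm{KL}(P\|Q)$ equals the sum in the statement.

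Run the test on $L$ disjoint batches, taking training points from the first $Ln$ positions and query points from the rest. Let $\mathcal E$ be the event that at least half of the runs reject. Conditioning on the training points and using $\delta\le1/8$ gives
$$Q(\mathcal E)\le2^L\delta^{L/2}\le\delta^{L/6}.$$
Conditioning on $p$ and applying Hoeffding's inequality gives $P(\mathcal E)\ge\alpha-e^{-L/18}$. The variational inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$, with $F=\log(1/\delta)\mathbf 1_{\mathcal E}$, gives
$$P(\mathcal E)\log(1/\delta)\le\mathrm{KL}(P\|Q)+\delta^{L/6-1}\le\mathrm{KL}(P\|Q)+8e^{-L/18}.$$
Divide by $\log(1/\delta)\ge1$. ∎

**Lemma 22 (From priors to an estimator).** *If $R_T\le\epsilon$ for every finitely supported prior, then $N_{\rm learn}(\epsilon)\le T$.*

*Proof.* Let $\mathcal U$ be the set of nonnegative $u\in L^2(\lambda^{\otimes(T+1)})$ with $\int u(x,y)^2d\lambda(y)\le1$ for almost every $x\in\mathcal X^T$. It is closed, bounded and convex, hence weakly compact. Define
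$$F_p(u)=\int p^{\otimes T}(x)\Big[p(y)\log\frac{p(y)}{u(x,y)^2}-p(y)+u(x,y)^2\Big]d\lambda^{\otimes(T+1)}.$$
The integrand is nonnegative and convex in $u$. By Fatou's lemma and convexity, $F_p$ is weakly lower semicontinuous.

Fix a finite $\mathcal P_0\subset\mathcal P$ and $\epsilon'>\epsilon$. Suppose no $u$ has $\max_{p\in\mathcal P_0}F_p(u)<\epsilon'$. A separating hyperplane in $\mathbb R^{\mathcal P_0}$ then gives a prior $\mu$ with $\mathbb E_\mu F_p(u)\ge\epsilon'$ for every $u$ whose risks on $\mathcal P_0$ are finite.

Take $u^2=(1-\zeta)q_T+\zeta p_0$, where $p_0$ is the average of $\mathcal P_0$. Its risks are finite, and its Bayes risk is at most $\epsilon-\log(1-\zeta)$. For small $\zeta$ this is a contradiction.

Compactness now gives one $u$ with $F_p(u)\le\epsilon$ for all $p\in\mathcal P$. Normalize $u(x,\cdot)^2$ to a density, choosing any density when it vanishes. Since $\log z\le z-1$, the resulting KL risk is at most $F_p(u)$. ∎

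## Appendix B. Projections of Convex Sets

Let $G$ be a standard Gaussian vector and put $w(K)=\mathbb E\sup_{x\in K}\langle x,G\rangle$. We use the following published facts, in which $C$ is absolute.

- **The $\ell$-position** (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapter 3). For every origin-symmetric convex body $K\subset\mathbb R^N$ with norm $\|\cdot\|_K$, there is a positive definite $S$ such that
$$\mathbb E\|SG\|_K\cdot w(S^{-1}K)\le CN\log(2N).$$
- **Sudakov's inequality** (see Vershynin, 2018). We have $\log\mathcal N(K,r)\le Cw(K)^2/r^2$.
- **Volume and Maurey bounds** (see Vershynin, 2018). A ball of radius $\rho\ge r$ in $\mathbb R^N$ has an $r$-net of size at most $(3\rho/r)^N$. The convex hull of $m$ vectors of norm at most $\rho$ has a $\rho/\sqrt k$-net of size at most $m^k$.

*Proof of Lemma 11.* Let $K_0\subset K$ be the symmetric convex hull of a finite $r/2$-net chosen from $K$. Let $V_0$ be its span. For each subspace $V\subset V_0$, the projection $P_VK_0$ is a symmetric convex body in $V$ and satisfies the assumed covering bound.

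We claim that if $N=\dim V\ge2$, there is an orthogonal decomposition $V=V'\oplus F$ with $\dim V'=\lceil N/2\rceil$ and
$$w(P_FK_0)\le CN^{1/2-1/(2g)}\log(2N). \tag{4}$$

Apply the $\ell$-position theorem to $K_1=P_VK_0$, and scale $S$ so that $\mathbb E\|SG\|_{K_1}=1/2$. Then $\Pr(SG\in K_1)\ge1/2$. Let $V'$ be spanned by eigenvectors for the $\lceil N/2\rceil$ largest eigenvalues of $S$. Let $\sigma$ be the smallest of these eigenvalues.

The density of $P_{V'}SG$ is at most $(2\pi\sigma^2)^{-\lceil N/2\rceil/2}$. For a small absolute $c$, every ball of radius $c\sigma\sqrt N$ therefore contains $SG$ with probability at most $(2ec^2)^{N/4}\le e^{-N}$. Hence $\mathcal N(K_1,c\sigma\sqrt N)\ge e^N/2$, and the covering bound gives
$$\sigma\sqrt N\le CN^{-1/(2g)}.$$
The eigenvalues of $S$ on $F$ are at most $\sigma$, so $\sigma^2S^{-2}\succeq P_F$. Thus $\sigma S^{-1}G$ is distributed as $P_FG$ plus an independent centered Gaussian. By Jensen's inequality,
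$$w(P_FK_0)\le\sigma\,w(S^{-1}K_1)\le C\sigma N\log(2N).$$
This proves (4).

Starting from $V_0$, replace $V$ by $V'$ until the dimension is at most $D$, and call the result $E$. Each step multiplies the dimension by at most $2/3$, and the exponent in (4) is negative. Summing (4) over the removed subspaces gives
$$w(P_{E^\perp}K_0)\le CD^{1/2-1/(2g)}\log(2D).$$
Apply Sudakov's inequality at radius $r/2$. An $r/2$-net of $P_{E^\perp}K_0$ is an $r$-net of $P_{E^\perp}K$. ∎

## Appendix C. Deferred Proofs

**Proof of Theorem 4.** Taking $L=\lceil18\log(e/x)\rceil$ shows that, for an absolute $C_1$,
$$\inf_{L\ge6}\big(9e^{-L/18}+L^2x\big)\le C_1x^{3/4}\qquad(0<x\le1). \tag{5}$$
Put $C_0=8(1+2C_1)$ and fix a finitely supported prior $\mu$.

*Halving the risk.* Suppose $R_{t_0}\le2r$. Set $u=r/(C_0b)$ and $\ell=\lceil2rW(u)\rceil$. Let $\nu=\mu_t$, with $t$ uniform as in Lemma 19, and let $q$ be the mean of $\nu$. Lemmas 19 and 20(a) give
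$$\mathbb EI_i(\nu)\le\frac i{W(u)},\qquad \mathbb EI_i(\nu^{(k)})\le\frac i{kW(u)}.$$

By convexity, $q$ and $\bar p_k$ belong to $\mathcal P$. Apply Lemma 21 to $\nu^{(k)}$ for each value of $\nu$, and then average over $\nu$. The sum there has $Lm$ terms, each with $i\le L(n+m)$. Hence
$$\Pr\big(H^2(\bar p_k,q)>s\big)\le9e^{-L/18}+L^2\frac{W(s)}{kW(u)}.$$

Put $s_k=uk^{-1/b}$. Definition 2 gives $W(s_k)\le kW(u)$, and therefore $W(s)/(kW(u))\le(s_k/s)^2$ for $s\ge s_k$. By (5),
$$\mathbb EH^2(\bar p_k,q)\le s_k+C_1\int_{s_k}^\infty(s_k/s)^{3/2}ds=(1+2C_1)\,uk^{-1/b}.$$
Since $\sum_{j\ge0}2^{-j/b}\le2b$, monotonicity of $R_t$ and Lemma 20(b) give
$$R_{t_0+\ell-1}\le\mathbb E_tR_t\le8b(1+2C_1)u=r.$$
So the risk falls from $2r$ to $r$ within $\ell-1\le2rW(r/(C_0b))$ further samples.

*Iteration.* The initial risk $R_0$ is finite. Apply the halving step with $r=2^j\epsilon$, decreasing $j$ from a sufficiently large value to $0$. The total number of samples is at most
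$$\sum_{j\ge0}2^{j+1}\epsilon\,W\Big(\frac{2^j\epsilon}{C_0b}\Big)\le\sum_{j\ge0}2^{1-j}\epsilon\,W\Big(\frac{\epsilon}{C_0b}\Big)=4\epsilon\,W\Big(\frac{\epsilon}{C_0b}\Big).$$
This bound does not depend on $\mu$, so Lemma 22 applies. The second inequality of the theorem follows from Definition 2. ∎

**Proof of Corollary 5.** A test remains valid at larger separations, and no samples are needed at separations of $2$ or more. We may therefore take $W(s)=Cs^{-b}$ for all $s$. Theorem 4 gives $N_{\rm learn}(\epsilon)\le C\epsilon^{1-b}$ for all $\epsilon$. Hence every prior satisfies $R_t\le C(t+1)^{-1/(b-1)}$.

Take the uniform prior on $M$ densities with pairwise $H^2>\epsilon$, and let $T=N_{\rm learn}(\epsilon/8)$. By Markov's inequality, $H^2(p,\hat p)\le\epsilon/4$ with probability at least $1/2$. On that event, $p$ is the member closest to $\hat p$. Fano's inequality gives
$$\tfrac12\log M-\log2\le I(p;X^T)=\sum_{t<T}R_t\le CT^{(b-2)/(b-1)}\le C\epsilon^{2-b}.$$

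For the last claim, $\tau_{\rm cl}\ge\tau_{\rm id}$ because a known $q$ can be sampled. For small $\epsilon$, a segment in $\mathcal P$ contains a pair with $H^2=2\epsilon$. Their $n$-fold products have total variation distance at most $\sqrt{2n\epsilon}$, so $\tau_{\rm id}\ge1$. Now apply the first claim with any $b>2\tau_{\rm id}$. ∎

**Proof of Theorem 7.** Only the halving step changes. Suppose $R_{t_0}\le2r$ with $r\ge\epsilon$. Put $u=r/C_0$ and define $\ell$ and $\nu$ as before. Given $\nu$, draw $p,p'$ independently from it.

Fix $s\ge u$, and let $n\le\sqrt{W(s)}$ be the sample size of the test. Let $P_0$ be the law, given $\nu$, of two blocks of $Ln$ samples both drawn from $p$. Let $P_1$ be the law when the second block is drawn from $p'$. Then $\mathrm{KL}(P_0\|P_1)$ is the mutual information between the blocks under $P_0$. The chain rule and Lemma 19 give
$$\mathbb E\,\mathrm{KL}(P_0\|P_1)=\sum_{v<Ln}\mathbb E_t(R_{t+v}-R_{t+v+Ln})\le\frac{L^2n^2}{W(u)}\le L^2(u/s)^2.$$

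Every event $\mathcal E$ satisfies $\sqrt{P_1(\mathcal E)}\le\sqrt{P_0(\mathcal E)}+H(P_0,P_1)$, and hence $P_1(\mathcal E)\le2P_0(\mathcal E)+2\,\mathrm{KL}(P_0\|P_1)$. Apply this to the majority vote of $L$ runs of the test. Hoeffding's inequality gives
$$\Pr\big(\mathrm{KL}(p\|p')>s\big)\le3e^{-L/18}+2L^2(u/s)^2.$$
By (5), the left side is at most $2C_1(u/s)^{3/2}$. Convexity of KL divergence and integration over $s$ now give
$$R_{t_0+\ell-1}\le\mathbb E\,\mathrm{KL}(p\|p')\le(1+4C_1)u\le r.$$
Iterate and apply Lemma 22 as before. ∎

**Proof of Corollary 8.** By sufficiency, one sample from $N(\theta,I)$ is equivalent to $k$ *weak* samples from $N(\theta/\sqrt k,I)$. The KL divergence between two weak laws is $\|\theta-\theta'\|^2/(2k)$. Choose $k$ so large that this is at most $\min\{1,nr^2\}$ on $\Gamma$.

Let $s\ge2r^2/k$ and $\rho=\sqrt{2ks}\ge2r$. By symmetry and convexity, $z=(r/\rho)(\theta-\theta')$ lies in $\Gamma$. Its norm exceeds $r$ when the KL divergence exceeds $s$.

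With $n'$ weak samples from each law, the rescaled difference of sample means has mean $z$ and noise variance $r^2/(sn')$. After adding noise, we can apply the given test once $n'=\lceil nr^2/s\rceil$. Whenever a separated pair exists, this is at most $2nr^2/s$.

Apply Theorem 7 with $W(s)=(2nr^2/s)^2$ and $\epsilon=2C_0r^2/k$. It gives KL risk $\epsilon$ from at most $8C_0r^2n^2k$ weak samples. Project the estimate onto the class in Hellinger distance. Between weak laws, $H^2\ge c\|\theta-\theta'\|^2/k$, so the mean squared error is at most $Cr^2$. ∎

**Proof of Proposition 9.** The construction is the key agreement scheme of Blom (1984). For a symmetric $D\times D$ matrix $S$ over $\mathbb F_2$, let $p_S$ be the law of $(x,Sx)$ with $x$ uniform. Take all $D$ and $S$, with disjoint sample spaces for different $D$.

Given $(x,Sx)$ and $(y,S'y)$, reject if the dimensions differ or if $y^\top Sx\ne x^\top S'y$. This never happens when $S=S'$, and otherwise has probability at least $1/4$. Four pairs suffice because $(3/4)^4<1/3$.

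Now choose $S$ uniformly and observe $T$ samples. Let $V$ be the span of their first components. For $x\notin V$, the posterior law of $Sx$ is uniform on a coset of $V^\perp$, which has at least $2^{D-T}$ elements.

Consider the expected affinity $\mathbb E\sum\sqrt{p_S\hat p}$ of any estimator. By Cauchy–Schwarz, the terms with $x\in V$ contribute at most $2^{(T-D)/2}$, and so do the terms with $x\notin V$. Hence $\mathbb EH^2(p_S,\hat p)\ge2-4\cdot2^{(T-D)/2}$. Let $D\to\infty$. ∎

**Proof of Lemma 12.** Put $\theta=p-q$. If $\|\theta\|\ge r$, then $\|P_E\theta\|\ge r/2$ or $\|P_{E^\perp}\theta\|\ge r/2$. We give a test with error at most $1/6$ for each case, and reject if either rejects.

*The component in $E$.* Let $\phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis. With $X_i\sim p$ and $Y_i\sim q$, form
$$Z=\frac1n\sum_{i\le n}\big(\phi(X_i)-\phi(Y_i)\big)$$
and an independent copy $Z'$. Their covariance is at most $(2\Lambda/n)I$. Thus $\langle Z,Z'\rangle$ has mean $\|P_E\theta\|^2$ and variance at most
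$$\frac{4\Lambda}{n}\|P_E\theta\|^2+\frac{4\Lambda^2D}{n^2}.$$
By Chebyshev's inequality, the threshold $r^2/8$ works for $n\ge C\Lambda(1+\sqrt D)/r^2$.

*The component in $E^\perp$.* Let $\mathcal F\subset E^\perp$ be a smallest $r/8$-net of $P_{E^\perp}K$. If $\|P_{E^\perp}\theta\|\ge r/2$, its nearest net point $f$ has $\|f\|\ge3r/8$. The normalized function $\bar f=f/\|f\|$ then satisfies
$$\langle\theta,\bar f\rangle\ge\|f\|-r/8\ge r/4.$$

For each nonzero $f\in\mathcal F$, the variable $\bar f(X)-\bar f(Y)$ has mean $\langle\theta,\bar f\rangle$ and variance at most $2\Lambda$. An average of $\lceil512\Lambda/r^2\rceil$ copies has error below $r/8$ with probability at least $3/4$. Take the median of $C\log(2|\mathcal F|)$ independent averages. By Hoeffding's inequality and a union bound, all medians have error below $r/8$ with probability at least $5/6$. Reject if any exceeds $r/8$. ∎

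**Proof of Proposition 13.** For $\gamma=0$, take a line segment and use Lemma 12 and Corollary 5. Assume now that $\gamma>0$.

*Construction.* For $\sigma\in\{\pm1\}^D$, divide $[0,1]$ into $D$ equal intervals. Let $f_\sigma$ equal $\sigma_i$ on the left half of interval $i$ and $-\sigma_i$ on its right half. Then $\int f_\sigma=0$ and $\langle f_\sigma,f_{\sigma'}\rangle=\sigma\cdot\sigma'/D$.

For $j\ge1$, put $s_j=\lceil4^{j(\tau-1)}\rceil$ and $d_j=\lceil4^{j\gamma}\rceil$. Since $\tau\ge1+\gamma/2$, we have $d_j\le s_j^2$. Choose a list $\mathcal C_j$ of $\lceil e^{s_j}\rceil$ vectors in $\{\pm1\}^{s_j^2}$ such that
$$\frac1{|\mathcal C_j|^2}\sum_{\sigma,\sigma'\in\mathcal C_j}\exp\Big(\frac{\sigma\cdot\sigma'}{4s_j}\Big)\le e^{-3s_j/4}+e^{1/32}. \tag{6}$$
Such a list exists because independent uniform vectors satisfy (6) in expectation. The two terms on the right bound the diagonal and off-diagonal contributions.

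Let $\mathcal P$ be the convex hull of the constant $1$ and all densities
$$1+2^{-j}f_\sigma,\qquad j\ge1,\quad \sigma\in\mathcal C_j\ \text{ or }\ \sigma\in\{\pm1\}^{d_j}.$$

*Testing exponent.* Take $q=1$, the uniform prior on the alternatives indexed by $\mathcal C_j$, and $n=4^{j-1}s_j$ samples. The second moment of the mixture likelihood ratio is the average of $(1+4^{-j}\sigma\cdot\sigma'/s_j^2)^n$, which is bounded by (6). For large $j$, the $\chi^2$ divergence is below $0.1$, so no test has both errors at most $1/3$. These alternatives have $H^2\ge4^{-j}/8$. Hence $\tau_{\rm id}\ge\tau$.

Conversely, let $E$ be spanned by the functions $f_\sigma$ of levels $j\le J$. Its dimension is at most $2Js_J^2$, and every element of $\mathcal P-\mathcal P$ is within $2^{-J}$ of $E$. Lemma 12 with $r=8\cdot2^{-J}$ uses $O(\sqrt J\,s_J4^J)$ samples. Hence $\tau_{\rm cl}\le\tau$.

*Entropy exponent.* The Gilbert–Varshamov bound for $\{\pm1\}^{d_j}$ gives $\log M(c4^{-j})\ge cd_j$. So the exponent is at least $\gamma$.

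For the upper bound, write $p-1$ as a sum of $2J$ terms and a remainder of norm at most $2^{-J}$. Each term lies in the convex hull of $0$ and one of the two families $\{2^{-j}f_\sigma\}$ at a level $j\le J$. Cover each hull at radius $2^{-J}$.

For the full sign cube, the volume bound gives logarithmic size $O(Jd_j)=O(J4^{J\gamma})$. For $\mathcal C_j$, the volume and Maurey bounds give logarithmic size at most
$$CJ\min\{s_j^2,\ 4^{J-j}s_j\}.$$
If $\gamma\ge1$, the second entry is $O(4^{J\gamma})$ because $\tau-1\le\gamma$. If $\gamma<1$, the minimum is at most
$$(4^{J-j}s_j)^\gamma(s_j^2)^{1-\gamma}=4^{(J-j)\gamma}s_j^{2-\gamma}=O(4^{J\gamma}),$$
because $(\tau-1)(2-\gamma)\le\gamma$.

Thus $\log\mathcal N(\mathcal P,(2J+1)2^{-J})=O(J^24^{J\gamma})$. By (1), the entropy exponent is exactly $\gamma$. ∎
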